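\documentclass[11pt,letterpaper]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hypertexnames=false]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\softmax}{\operatorname{softmax}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{From Kernel Regression to Softmax:\\
A Short Proof of Neural Approximation for Measure-Valued Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

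\maketitle

\begin{abstract}
A continuous map between probability laws can be approximated in the
2-Wasserstein metric, uniformly on a compact family of inputs, by a network
that averages finitely many features and places softmax weights on fixed
atoms. Wang et al.\ (2026) proved this for laws on Euclidean spaces and then
lifted it to separable Hilbert spaces. We prove both statements by one
argument of about a page. Bounded networks distinguish probability laws, so by
compactness finitely many of them determine the output up to a given error.
Gaussian kernel regression on these features approximates the target, and its
weights are exactly a softmax of affine functions. The argument needs no
extension theorem, no uniform tail estimate, no approximation of the weight
map, and no uniform projection bound. It also shows that the second-moment
feature can be ignored, that one affine layer suffices after averaging, and
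that the target need only be defined on the compact family.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\paragraph{Motivation and problem setup.}
When a random system is observed through unpaired ensembles of inputs and
outputs, the object to be learned is a map between laws,
\begin{equation*}
\Gcal:\Kcal\subset\Pcal_2(\Xcal)\longrightarrow\Pcal_2(\Ycal).
\end{equation*}
A natural model integrates a few neural features against the input law and
turns the resulting vector into probabilities on a fixed list of points.
\citet[Theorems 2.1 and 2.2]{wang2026} showed that such models approximate
every continuous $\Gcal$ uniformly in $W_2$ when $\Kcal$ is compact and
$\Xcal,\Ycal$ are Euclidean or separable Hilbert spaces. Our purpose is to
give a simpler proof of these two theorems.

\paragraph{Related work and the existing proof.}
Wang et al.\ first build a continuous approximant from test functions, the
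second moment, a partition of unity, and the Dugundji extension theorem. They
then replace each component by a network and track the errors, using
tightness, uniform integrability, regularized logarithms of the weights, and a
stability estimate for atomic laws. A further argument with uniform
projection bounds reaches Hilbert spaces. The route passes through six
auxiliary results (their B.1--B.4, B.6 and B.7). It is the only earlier proof
of these exact statements that we know.

Neighboring results suggest a second route. Networks with averaged features
approximate continuous real functions of a law, by the Stone--Weierstrass
argument of \citet{pevny2019}; \citet{yao2026} treat compact subsets of
$\Pcal_p(\R^d)$ under extra conditions on the activation. One could combine
such a result with a discretization of the output law, as in
\citet{debie2019} or \citet{furuya2026}. That route needs a separation
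property like our Lemma~\ref{lem:separation}, and then also Stone--Weierstrass
and a second neural approximation for the weights. We avoid both. Mixtures of
fixed measures with neural weights are studied by \citet{kratsios2022},
\citet{kratsios2023} and \citet{acciaio2024}. \citet{vladarean2026} obtain
$W_2$ universality of a different architecture for one-dimensional and
elliptical laws.

The closest precedent for our decoder is \citet[Section 4]{norets2010}. To
approximate conditional densities on a Euclidean covariate space in
Kullback--Leibler divergence, he expands squared distances to grid points into
affine logits. Our formula \eqref{eq:logits} is his formula (4.2), applied to
features of a law. The underlying weights are those of \citet{nadaraya1964}
and \citet{watson1964}. Kernel weights are used between distributions by
\citet{oliva2013}, and they serve as an experimental baseline in
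\citet{wang2026}. From the proof of Wang et al.\ we keep two ideas: selecting
finitely many tests by compactness, and mixing finitely supported
approximations of selected outputs.

\paragraph{Our argument.}
We choose components that are networks from the start, so nothing has to be
replaced afterwards. On the input side, compactness is applied directly to
bounded networks. These only have to distinguish two laws at a time, which
follows from dominated convergence. On the output side, normalized Gaussian
weights are defined everywhere and already have softmax form. The error
analysis is then the single inequality \eqref{eq:error}. Neither step depends
on the dimension of $\Xcal$ or $\Ycal$.

\paragraph{Contributions.}
The ingredients are classical, and what is new is their arrangement.
\begin{itemize}
\item We give one short proof of both theorems of \citet{wang2026}. The only
neural approximation result it uses is their hypothesis (A3).
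\item We show that the logits can be affine and can ignore the second-moment
feature.
\item In the Hilbert-space theorem, we do not assume that $\Gcal$ is defined
on a neighborhood of $\Kcal$.
\end{itemize}

\section{Universal Approximation with Affine Logits}
\label{sec:theory}

This section states the two theorems and outlines the construction.
Appendix~\ref{app:proofs} contains their common proof in full.

\subsection{Setting and assumptions}
\label{subsec:setup}

Let $\Xcal$ and $\Ycal$ be separable real Hilbert spaces, possibly of finite
dimension. We write $\Pcal_2$ for the Borel probability laws with finite
second moment, $F_\#\mu$ for the image of $\mu$ under $F$, and
\begin{equation*}
W_2^2(\mu,\mu')=\inf_\pi\int\|x-x'\|^2\,d\pi(x,x'),
\end{equation*}
where $\pi$ ranges over the couplings of $\mu$ and $\mu'$. A \emph{network}
alternates affine maps with a fixed activation, and begins and ends with an
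affine map. The hypotheses are those of \citet{wang2026}.
\begin{enumerate}
\item[(A1)] The family $\Kcal\subset\Pcal_2(\Xcal)$ is compact for $W_2$.
\item[(A2)] The map $\Gcal:\Kcal\to\Pcal_2(\Ycal)$ is continuous for $W_2$.
\item[(A3)] The activation is continuous and nonpolynomial, and networks
approximate every continuous function uniformly on compact subsets of
Euclidean space \citep{cybenko1989,leshno1993}. Outputs of feature networks
may be clipped to a bounded interval.
\end{enumerate}
Our \emph{bounded feature networks} have the form $\kappa\circ g$, where $g$
is a scalar network and $\kappa(t)=\min\{1,\max\{0,t\}\}$. A \emph{softmax
network} is a map $\softmax\circ\,u$ into the probability simplex $\Delta_N$,
where $\softmax(u)_j=e^{u_j}/\sum_ie^{u_i}$ and the vector $u$ of
\emph{logits} is a network. Appendix~\ref{app:conventions} covers other
conventions, such as a bounded output activation in place of clipping.

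\subsection{Approximation of finite-dimensional laws}

\begin{theorem}[Universal approximation for Euclidean laws]
\label{thm:euclid}
Let $\Xcal=\R^{d_x}$ and $\Ycal=\R^{d_y}$, assume \textup{(A1)--(A3)}, and
fix $\varepsilon>0$. One can find $M,N\in\N$, points
$a_1,\ldots,a_N\in\R^{d_y}$, bounded feature networks
$\widehat\psi_1,\ldots,\widehat\psi_M$, a bounded neural approximation
$\widehat q_R$ of $\|x\|^2$ truncated at a radius $R$, and a softmax network
$\widehat p:\R^{M+1}\to\Delta_N$ for which the operator
\begin{equation}
\widehat\Ncal_\theta(\mu)=\sum_{j=1}^N
\widehat p_j\!\left(\int\widehat\psi_1\,d\mu,\ldots,
\int\widehat\psi_M\,d\mu,\int\widehat q_R\,d\mu\right)\delta_{a_j}
\label{eq:model}
\end{equation}
satisfies
\begin{equation*}
\sup_{\mu\in\Kcal}W_2\bigl(\widehat\Ncal_\theta(\mu),\Gcal(\mu)\bigr)
<\varepsilon.
\end{equation*}
Moreover, the logits of $\widehat p$ can be taken affine and independent of
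the last coordinate, so that any choice of $R$ and $\widehat q_R$ works.
\end{theorem}

Without its last sentence, this is Theorem 2.1 of \citet{wang2026}.

\paragraph{Construction and proof outline.}
The pairs of inputs whose outputs are at least $\varepsilon/4$ apart form a
compact set. Each pair is distinguished by a bounded feature network
(Lemma~\ref{lem:separation}). Hence a finite vector $Z(\mu)$ of feature
averages distinguishes all these pairs, by some margin $2r$. Take an $r$-net
$z_\ell=Z(\mu_\ell)$ of $Z(\Kcal)$ and finitely supported laws $\nu_\ell$
close to $\Gcal(\mu_\ell)$. The approximant mixes the $\nu_\ell$ with weights
proportional to $\exp(-\beta\|Z(\mu)-z_\ell\|^2)$. A center within $2r$ of
$Z(\mu)$ contributes a nearly correct output, and any other center has weight
at most $e^{-3\beta r^2}$. Expanding the square puts this mixture in the form
\eqref{eq:model}.

It may seem surprising that no moment has to be measured. The reason is that
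the weak and $W_2$ topologies agree on a $W_2$-compact family, since a
continuous bijection from a compact space to a Hausdorff space is a
homeomorphism.

\subsection{Approximation of Hilbert-space laws}
\label{subsec:hilbert}

Let $X_1\subset X_2\subset\cdots$ be given subspaces of $\Xcal$, of finite
dimensions $d_n$ and with dense union, each with an orthonormal basis. The map
$\Ecal_\Xcal^n:\Xcal\to\R^{d_n}$ takes inner products with that basis, and
$\Dcal_\Xcal^n:\R^{d_n}\to X_n$ forms the corresponding linear combination.
Thus $P_\Xcal^n=\Dcal_\Xcal^n\circ\Ecal_\Xcal^n$ projects orthogonally onto
$X_n$. The same notation applies to given subspaces $Y_m\subset\Ycal$ of
dimensions $q_m$.

\begin{theorem}[Universal approximation for Hilbert-space laws]
\label{thm:hilbert}
Assume \textup{(A1)--(A3)} and fix $\varepsilon>0$. One can find $n,m\in\N$
and an operator $\widehat\Ncal_\theta:\Pcal_2(\R^{d_n})\to\Pcal_2(\R^{q_m})$
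of the form \eqref{eq:model} for which
$\Ncal_{\theta,n,m}=(\Dcal_\Ycal^m)_\#\circ\widehat\Ncal_\theta\circ
(\Ecal_\Xcal^n)_\#$ satisfies
\begin{equation*}
\sup_{\mu\in\Kcal}W_2\bigl(\Ncal_{\theta,n,m}(\mu),\Gcal(\mu)\bigr)
<\varepsilon.
\end{equation*}
The logits can again be taken affine and independent of the last coordinate.
\end{theorem}

This contains Theorem 2.2 of \citet{wang2026}, which assumes in addition that
$\Gcal$ is continuous on an open neighborhood of $\Kcal$.

\paragraph{Proof outline and interpretation.}
The construction is the same. Each feature reads finitely many coordinates,
and each atom is chosen in some $Y_m$. There are finitely many features and
atoms, so one pair $n,m$ serves for all of them. The target is never evaluated
at a projected law, which explains why no neighborhood is needed.

\section{Conclusion}

The universal approximation theorems of \citet{wang2026} follow from Gaussian
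kernel regression on finitely many separating features, in finite and infinite
dimensions alike. Like the original proof, this one is qualitative and gives
no rate for the number of features or atoms. A deeper weight network may need
fewer atoms than an affine one; \citet{norets2010} discusses the analogous
tradeoff for conditional densities.

\appendix

\section{Table of Notations}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\Kcal$, $\Gcal$ & Compact input family and the map to be approximated.\\
$\Ecal_\Xcal^n$, $\Dcal_\Xcal^n$, $P_\Xcal^n$ & Coordinates, reconstruction,
and projection for $X_n$.\\
$\kappa$ & Clipping to $[0,1]$.\\
$Z(\mu)$ & Vector of $M$ feature averages.\\
$\mu_\ell$, $z_\ell$, $\nu_\ell$ & Selected input, its feature vector, and
its discretized output.\\
$r$, $\beta$, $w_\ell$ & Net radius, kernel sharpness, and normalized Gaussian
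weights.\\
\bottomrule
\end{tabular}
\end{center}

\section{Definitions and Proofs}
\label{app:proofs}

We work in the setting of Section~\ref{subsec:hilbert}.
Theorem~\ref{thm:euclid} is the case of Theorem~\ref{thm:hilbert} in which
every $X_n$ is $\R^{d_x}$, every $Y_m$ is $\R^{d_y}$, and all coordinate maps
are identities.

\subsection{Standard facts and separation of laws}

We use three textbook facts.
\begin{enumerate}
\item[(F1)] A Borel probability law on a metric space is determined by the
integrals of bounded continuous functions
\citep[Theorem 1.2]{billingsley1999}. On $\Pcal_2(\Xcal)$, each such integral
is $W_2$-continuous \citep[Theorem 6.9]{villani2009}.

\item[(F2)] For probability weights $w_\ell$, we have
$W_2^2(\sum_\ell w_\ell\nu_\ell,\nu)\leq\sum_\ell w_\ell W_2^2(\nu_\ell,\nu)$.
Indeed, if $\pi_\ell$ couples $\nu_\ell$ with $\nu$, then
$\sum_\ell w_\ell\pi_\ell$ couples the mixture with $\nu$.

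\item[(F3)] Finitely supported laws with atoms in $\bigcup_mY_m$ are dense in
$\Pcal_2(\Ycal)$. Indeed, let $(y_i)$ be a dense sequence in that union.
Moving each $y$ to the first nearest point among $y_1,\ldots,y_k$ costs
$\int\min_{i\leq k}\|y-y_i\|^2\,d\nu(y)$, which tends to $0$ by dominated
convergence.
\end{enumerate}

A \emph{feature of level $n$} is a function
$f=\kappa\circ g\circ\Ecal_\Xcal^n:\Xcal\to[0,1]$, where $g$ is a network on
$\R^{d_n}$. It also has every level $n'\geq n$, because
$\Ecal_\Xcal^n=(\Ecal_\Xcal^n\circ\Dcal_\Xcal^{n'})\circ\Ecal_\Xcal^{n'}$ and
the linear map in parentheses can be absorbed into the first layer of $g$.

\begin{lemma}[Features separate laws]
\label{lem:separation}
Assume \textup{(A3)}. If $\mu\neq\mu'$ in $\Pcal_2(\Xcal)$, then
$\int f\,d\mu\neq\int f\,d\mu'$ for some feature $f$.
\end{lemma}

\begin{proof}
By (F1), some continuous $h:\Xcal\to[0,1]$ has
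$\int h\,d\mu\neq\int h\,d\mu'$. By (A3), choose a network $g_n$ within $1/n$
of $h\circ\Dcal_\Xcal^n$ on the closed ball of radius $n$ in $\R^{d_n}$. Then
$|g_n(\Ecal_\Xcal^nx)-h(P_\Xcal^nx)|\leq1/n$ once $n\geq\|x\|$. Since
$P_\Xcal^nx\to x$, the features $\kappa\circ g_n\circ\Ecal_\Xcal^n$ converge
pointwise to $\kappa\circ h=h$. By dominated convergence, they separate $\mu$
from $\mu'$ for large $n$.
\end{proof}

\subsection{Kernel construction and proof of Theorems~\ref{thm:euclid}
and~\ref{thm:hilbert}}

\begin{proof}
We may assume that $\Kcal$ is nonempty.

\emph{Step 1: the features.} The set
\begin{equation*}
B=\bigl\{(\mu,\mu')\in\Kcal\times\Kcal:
W_2(\Gcal(\mu),\Gcal(\mu'))\geq\varepsilon/4\bigr\}
\end{equation*}
is compact and misses the diagonal. By Lemma~\ref{lem:separation}, it is
covered by the sets $\{(\mu,\mu'):\int f\,d\mu\neq\int f\,d\mu'\}$ with $f$ a
feature, and these are open by (F1). Take a finite subcover, given by
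$f_1,\ldots,f_M$, and put
$Z(\mu)=(\int f_i\,d\mu)_{i=1}^M\in[0,1]^M$. The continuous function
$\|Z(\mu)-Z(\mu')\|$ is positive on $B$, so it is at least some $2r>0$ there.
(If $B$ is empty, take any feature and $r=1$.) Thus, for $\mu,\mu'\in\Kcal$,
\begin{equation}
\|Z(\mu)-Z(\mu')\|<2r\quad\Longrightarrow\quad
W_2(\Gcal(\mu),\Gcal(\mu'))<\varepsilon/4.
\label{eq:margin}
\end{equation}

\emph{Step 2: the mixture.} Since $Z(\Kcal)$ is bounded, there are
$\mu_1,\ldots,\mu_L\in\Kcal$ such that each point of $Z(\Kcal)$ lies within
$r$ of some $z_\ell=Z(\mu_\ell)$. By (F3), choose finitely supported laws
\begin{equation*}
\nu_\ell=\sum_kb_{\ell k}\delta_{y_{\ell k}},\qquad
b_{\ell k}>0,\quad y_{\ell k}\in\bigcup_mY_m,\qquad
W_2(\nu_\ell,\Gcal(\mu_\ell))<\varepsilon/4.
\end{equation*}
The number $C=\max_\ell\max_{\mu\in\Kcal}W_2^2(\nu_\ell,\Gcal(\mu))$ is finite
by compactness. Fix $\beta>0$ with $LCe^{-3\beta r^2}\leq\varepsilon^2/4$, and
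set
\begin{equation*}
w_\ell(z)=\frac{e^{-\beta\|z-z_\ell\|^2}}{\sum_{i=1}^Le^{-\beta\|z-z_i\|^2}},
\qquad
\Ncal(\mu)=\sum_{\ell=1}^Lw_\ell(Z(\mu))\,\nu_\ell.
\end{equation*}
Let $\mu\in\Kcal$ and $z=Z(\mu)$. If $\|z-z_\ell\|<2r$, then
$W_2(\nu_\ell,\Gcal(\mu))<\varepsilon/2$ by \eqref{eq:margin} and the triangle
inequality. Otherwise $w_\ell(z)\leq e^{-4\beta r^2}/e^{-\beta r^2}$, because
some $z_i$ lies within $r$ of $z$. Hence (F2) gives
\begin{equation}
W_2^2(\Ncal(\mu),\Gcal(\mu))
\leq\sum_{\ell=1}^Lw_\ell(z)\,W_2^2(\nu_\ell,\Gcal(\mu))
\leq\frac{\varepsilon^2}4+LCe^{-3\beta r^2}
\leq\frac{\varepsilon^2}2.
\label{eq:error}
\end{equation}

\emph{Step 3: the mixture has the required form.} Index the atoms by pairs
$j=(\ell,k)$ and define the affine logits
\begin{equation}
u_{\ell k}(z)=\log b_{\ell k}+2\beta\langle z,z_\ell\rangle
-\beta\|z_\ell\|^2.
\label{eq:logits}
\end{equation}
The factor $e^{-\beta\|z\|^2}$ cancels from $w_\ell(z)$, and
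$\sum_kb_{\ell k}=1$. Therefore
$\softmax(u(z))_{\ell k}=w_\ell(z)\,b_{\ell k}$. Choose $n$ and $m$ so large
that every $f_i$ has level $n$ and every $y_{\ell k}$ lies in $Y_m$. Write
$f_i=\widehat\psi_i\circ\Ecal_\Xcal^n$ with bounded feature networks
$\widehat\psi_i$, and put
\begin{equation*}
a_{\ell k}=\Ecal_\Ycal^my_{\ell k},\qquad
\widehat p(z,t)=\softmax(u(z))\quad\text{for }(z,t)\in\R^M\times\R.
\end{equation*}
The integrals of the $\widehat\psi_i$ against $(\Ecal_\Xcal^n)_\#\mu$ form the
vector $Z(\mu)$, and $\Dcal_\Ycal^ma_{\ell k}=y_{\ell k}$. So
$\Ncal_{\theta,n,m}=\Ncal$ for every choice of $\widehat q_R$. To exhibit one,
take any $R$, approximate $\|x\|^2$ by a network to any desired accuracy on
the ball of radius $R$, and clip to $[0,R^2]$. By \eqref{eq:error}, the
uniform error is at most $\varepsilon/\sqrt2<\varepsilon$.
\end{proof}

\subsection{Other architectural conventions}
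\label{app:conventions}

The proof above is complete. The following remarks show that the approximation
statements also hold under other readings of the word ``network''.

\paragraph{A bounded output activation in place of clipping.}
Any bounded, continuous, nonconstant $\kappa$ can be used for the features.
Suppose that no feature separates $\mu$ from $\mu'$. The limit in the proof of
Lemma~\ref{lem:separation} gives
$\int\kappa\circ h\,d\mu=\int\kappa\circ h\,d\mu'$ for every continuous
$h:\Xcal\to\R$. Pick $s,t$ with $\kappa(s)\neq\kappa(t)$. For a nonempty
closed set $F$, take $h=t+(s-t)\min\{1,k\dist(\cdot,F)\}$ and let
$k\to\infty$. This yields $\mu(F)=\mu'(F)$, so $\mu=\mu'$. The rest of the
proof is unchanged, with $[0,1]$ replaced by a compact interval containing the
range of $\kappa$.

\paragraph{Logits with a hidden layer.}
If hidden layers are required, use (A3) to approximate the $L$ functions
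$2\beta\langle z,z_\ell\rangle-\beta\|z_\ell\|^2$ within $1/4$ on $Z(\Kcal)$,
and add the constants $\log b_{\ell k}$ in the output layer. The result is
again a mixture of the $\nu_\ell$, with weights at most $e^{1/2}w_\ell$. The
bound in \eqref{eq:error} becomes $e^{1/2}\varepsilon^2/2<\varepsilon^2$.

\paragraph{Distinct atoms.}
The theorems allow repeated atoms. If $\Ycal\neq\{0\}$, the $y_{\ell k}$ can
be made distinct by a small perturbation inside $\bigcup_mY_m$ when they are
chosen, because the inequality
$W_2(\nu_\ell,\Gcal(\mu_\ell))<\varepsilon/4$ is strict.

\end{document}
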